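# SHORT PROOFS OF SOLVABILITY AND OF CORRECTED ERROR BOUNDS FOR STRONGLY MONOTONE EXTENDED GENERAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the extended general variational inequality for operators $T,g,h$ on a real Hilbert space, with $g$ surjective. Under the strong monotonicity, Lipschitz and expansion hypotheses of M. Sun [12], we prove Sun's existence and uniqueness theorem by applying one contraction estimate twice. Finite dimensionality and the numerical conditions of [12] are not needed. Sun's error bound and two merit function theorems are false as printed, as a one-dimensional example shows. Under Sun's hypotheses, we prove that error bound for the auxiliary problem used in its original proof, with a smaller constant. We also prove all three results for the original problem after correcting the residual. Both sides of the error bound come from one factored inequality.

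**AMS Subject Classification:** 47J20, 49J40, 90C33

**Key Words:** extended general variational inequalities, contraction principle, error bounds, merit functions

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H\neq\{0\}$. The classical variational inequality for $T:H\to H$ asks for a point $u\in K$ with $\langle Tu,v-u\rangle\ge0$ for every $v\in K$. Noor [9] considered a version with two further operators $g,h:H\to H$, in which one seeks $u\in H$ with $h(u)\in K$ and

$$\langle Tu,\,g(v)-h(u)\rangle\ge0,\quad\forall\,v\in H:\ g(v)\in K. \tag{1}$$

We refer to (1) as EGVI. As in [12], $g$ is surjective throughout.

Sun [12] states four theorems about EGVI: existence and uniqueness (Theorem 3 there), a two-sided error bound (Theorem 4), and two results on merit functions (Theorems 5 and 6). The arguments identify (1) with the problem of finding $u$ such that $h(u)\in K$ and

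$$\langle \rho Tu+h(u)-g(u),\,g(v)-h(u)\rangle\ge0,\quad\forall\,v\in H:\ g(v)\in K, \tag{2}$$

where $\rho>0$. These two problems are not equivalent. The existence and uniqueness theorem is nevertheless true, and we prove it in full. The other three are false as printed (Example 1), so we prove corrected statements. In particular, when "solution" means a solution of (2), as it does in Sun's proof of the error bound, we obtain that bound in full.

The closest work on existence known to us is by Anh, Hai and Manh [1], and Sun's theorem can be deduced from either of their two results. Their Theorem 2.1, in finite dimensions, uses Brouwer's invariance of domain, a closed range argument and the solvability of strongly monotone variational inequalities. Their Theorem 2.2, which applies after the substitution $x=g(u)$, inverts a strongly monotone operator and then invokes an existence theorem of He and Dong [6].

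Our contribution here is a simpler proof. Surjectivity is the special case of solvability in which the constraint set is a single point. One short lemma therefore does both jobs, with no inverse operators and no existence theorem for variational inequalities. The contraction in this lemma is the iteration of B.S. He [5], measured through a surjective operator as in Campanato's theory of near operators [2]. For a one-point set it reduces to Zarantonello's contractive averaging [14].

Error bounds in terms of the projection residual go back to Pang [10]; see [3, Theorem 2.3.3], the sharper two-sided bounds of Khanh and Minh [7], and Noor [8] for two operators. Our argument rests on the same property of the projection as the classical one. We keep the resulting inequality in factored form, so that there are no cross terms to estimate and a common bound on the two factors gives both sides. For the merit functions we use the known variational description of the gap functions of Fukushima [4], Peng [11], and Yamashita, Taji and Fukushima [13].

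Section 2 lists the hypotheses and the facts about projections. Section 3 treats the four theorems in the order of [12].

## 2. Preliminaries

For a map $f$ and points $u,v\in H$, write $\Delta f=f(u)-f(v)$. Conditions involving $\Delta$ are required for all $u,v$, and all constants in them are positive. We use the following hypotheses.

**(A)** The operator $g$ is Lipschitz, $h$ is expanding, and $T$ is strongly $h$-monotone:
$$\|\Delta g\|\le\gamma\|u-v\|,\qquad \|\Delta h\|\ge\sigma\|u-v\|,\qquad \langle\Delta T,\Delta h\rangle\ge\alpha\|\Delta h\|^2 .$$

**(B)** The operator $T$ is strongly $g$-monotone and $g$-Lipschitz:
$$\langle\Delta T,\Delta g\rangle\ge\bar\alpha\|\Delta g\|^2,\qquad \|\Delta T\|\le\bar\beta\|\Delta g\| .$$

**(C)** The operator $h$ is Lipschitz and $T$ is $h$-Lipschitz:
$$\|\Delta h\|\le\delta\|u-v\|,\qquad \|\Delta T\|\le\beta\|\Delta h\| .$$

Theorem 3 of [12] assumes (A), (B) and two numerical conditions on the constants. Theorem 4 of [12] assumes (A) and (C). That paper also has standing assumptions, among them that $H$ is finite-dimensional, that $g$ is a homeomorphism and that a solution exists. Of these we retain only the surjectivity of $g$.

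**Definition 1.** Let $S\subseteq H$ contain all solutions of (1). A function is a *merit function for EGVI on $S$* if it is nonnegative on $S$ and its zeros in $S$ are exactly the solutions of (1).

For a nonempty closed convex set $C\subseteq H$, let $P_Cz$ be the point of $C$ nearest to $z$. The next lemma is standard.

**Lemma 1.** *(i) We have $x=P_Cz$ if and only if $x\in C$ and $\langle x-z,y-x\rangle\ge0$ for all $y\in C$.*

*(ii) Write $z-z'=p+q$ with $p=P_Cz-P_Cz'$. Then $\langle p,q\rangle\ge0$. Hence $\|p\|\le\|z-z'\|$ and $\|q\|\le\|z-z'\|$.*

*Proof.* For $x,y\in C$,
$$\|x+t(y-x)-z\|^2-\|x-z\|^2=2t\langle x-z,y-x\rangle+t^2\|y-x\|^2 .$$
This is nonnegative for all $t\in[0,1]$ exactly when $\langle x-z,y-x\rangle\ge0$, which proves (i). Apply (i) to $z$ with $y=P_Cz'$ and to $z'$ with $y=P_Cz$, and add. The result is $\langle p,q\rangle\ge0$, so $\|p\|^2+\|q\|^2\le\|z-z'\|^2$. □

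Apart from the existence of nearest points, the only outside result needed for our theorems is Banach's principle: a map $H\to H$ with Lipschitz constant less than $1$ has a fixed point.

## 3. Main Results

We begin with solvability. Since $g$ is onto, $g(v)$ in (1) and (2) runs through all of $K$.

**Lemma 2.** *Let $A,B:H\to H$, with $A$ onto. Suppose that for some $\kappa\in(0,1)$,*
$$\langle\Delta A,\Delta B\rangle\ge\kappa\max\{\|\Delta A\|^2,\|\Delta B\|^2\}. \tag{3}$$
*Then for every nonempty closed convex set $C$ there is a point $u$ such that*
$$Bu\in C,\qquad\langle Au,y-Bu\rangle\ge0,\quad\forall\,y\in C.$$
*In particular, taking $C$ to be an arbitrary single point, $B$ is onto.*

*Proof.* Put $z=B-A/\kappa$ and $f=\kappa(P_Cz-z)$. By Lemma 1(ii) and (3),
$$\|\Delta f\|^2\le\kappa^2\|\Delta z\|^2=\|\Delta A\|^2-2\kappa\langle\Delta A,\Delta B\rangle+\kappa^2\|\Delta B\|^2\le(1-\kappa^2)\|\Delta A\|^2 .$$
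Thus $Au\mapsto f(u)$ is well defined and is a contraction on $A(H)=H$. At a fixed point we have $Au=f(u)$, that is, $Bu=P_C[Bu-Au/\kappa]$. Now apply Lemma 1(i). □

**Theorem 1.** *If $g$ is onto and (A) and (B) hold, then EGVI has exactly one solution.*

*Proof.* (a) *Uniqueness.* If $u$ and $v$ are solutions, test the inequality for $u$ at $h(v)$ and the one for $v$ at $h(u)$. Adding gives $0\ge\langle\Delta T,\Delta h\rangle\ge\alpha\sigma^2\|u-v\|^2$.

(b) *Existence.* Since $\|\Delta T\|\le\bar\beta\|\Delta g\|\le(\bar\beta\gamma/\sigma)\|\Delta h\|$, we have
$$\langle\Delta g,\Delta T\rangle\ge\bar\alpha\|\Delta g\|^2\ge\frac{\bar\alpha}{\bar\beta^2}\|\Delta T\|^2,\qquad
\langle\Delta T,\Delta h\rangle\ge\alpha\|\Delta h\|^2\ge\frac{\alpha\sigma^2}{\bar\beta^2\gamma^2}\|\Delta T\|^2 .$$
So both pairs $(g,T)$ and $(T,h)$ satisfy (3) for small $\kappa$. Lemma 2 for $(g,T)$ shows that $T$ is onto. Lemma 2 for $(T,h)$ with $C=K$ then gives a solution of (1). □

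This proves [12, Theorem 3] in every real Hilbert space and without its numerical conditions.

We turn to error bounds. For $\rho>0$ define
$$r(u,\rho)=h(u)-P_K[g(u)-\rho Tu],\qquad R(u,\rho)=h(u)-P_K[h(u)-\rho Tu].$$
The first residual is the one used in [12]. By Lemma 1(i),

$$u\text{ solves (1)}\iff R(u,\rho)=0,\qquad\quad u\text{ solves (2)}\iff r(u,\rho)=0. \tag{4}$$

**Theorem 2.** *Let $g$ be onto, let (A) and (C) hold, and let $\rho>0$.*

*(i) Suppose that $\rho>(\gamma-\sigma)/(\alpha\sigma)$, and put $L=\delta+\gamma+\rho\beta\delta$ and $m=\sigma(\sigma+\rho\alpha\sigma-\gamma)$. If $\bar u$ solves (2), then*
$$\frac1L\|r(u,\rho)\|\le\|u-\bar u\|\le\frac Lm\|r(u,\rho)\|,\quad\forall\,u\in H. \tag{5}$$

*(ii) Let $\rho>0$ be arbitrary, and put $L=(2+\rho\beta)\delta$ and $m=\rho\alpha\sigma^2$. If $\bar u$ solves (1), then*
$$\frac1L\|R(u,\rho)\|\le\|u-\bar u\|\le\frac Lm\|R(u,\rho)\|,\quad\forall\,u\in H. \tag{6}$$

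*Proof.* Take $z=g-\rho T$ in case (i) and $z=h-\rho T$ in case (ii). Form differences between $u$ and $\bar u$, and put $a=\Delta h$ and $d=\|u-\bar u\|$. In both cases
$$\|a\|+\|\Delta z\|\le Ld,\qquad\langle a,a-\Delta z\rangle\ge md^2 .$$
The first inequality follows from the Lipschitz conditions. For the second, the inner product is at least $\|a\|\big((1+\rho\alpha)\|a\|-\gamma d\big)$ in case (i) and at least $\rho\alpha\|a\|^2$ in case (ii), and $\|a\|\ge\sigma d$.

Split $\Delta z=p+q$ as in Lemma 1(ii), with $C=K$. By (4), the residual at $u$ equals $a-p$. Both $\|a-p\|$ and $\|a-q\|$ are at most $\|a\|+\|\Delta z\|\le Ld$. The bound on $\|a-p\|$ is the left inequality. The right one follows from $\langle p,q\rangle\ge0$:
$$md^2\le\langle a,\,a-p-q\rangle\le\langle a-p,\,a-q\rangle\le\|a-p\|\,Ld .\qquad\square$$

**Remark 1.** Theorem 4 of [12] asserts bounds of the form (5) for $\rho>(\delta\gamma-\sigma^2)/(\alpha\sigma^2)$. With $L$ as in (i), its constants are
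$$c_1=\frac1L,\qquad c_2=\frac{L+\delta}{\rho\alpha\sigma^2+\sigma^2-\delta\gamma}.$$
Since $\sigma\le\delta$, our range of $\rho$ contains this one, and $L/m<c_2$ there. Moreover, the left inequality at $u=\bar u$ forces $r(\bar u,\rho)=0$. Hence Theorem 2(i) covers every instance in which the printed assertion is true. These include all solutions of (1) with $g(\bar u)=h(\bar u)$.

Next consider the two functions proposed in [12]. Fix $u$, and abbreviate $e=g(u)-h(u)$ and $r_t=r(u,t)$. For $\rho>0$, and for $0<\mu<\rho$ in the second formula, they are
$$M_\rho(u)=\langle Tu,r_\rho\rangle-\frac{\|r_\rho\|^2}{2\rho}-\frac{\langle r_\rho,e\rangle}{\rho},$$
$$D_{\rho,\mu}(u)=\langle Tu,r_\rho-r_\mu\rangle+\frac{\|r_\mu\|^2}{2\mu}-\frac{\|r_\rho\|^2}{2\rho}+\frac{\langle r_\mu-r_\rho,e\rangle}{\rho}.$$
Let $\widehat M_\rho$ and $\widehat D_{\rho,\mu}$ be the functions obtained by replacing $g$ with $h$, so that $r$ becomes $R$ and $e$ becomes $0$.

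For $t>0$ put
$$\varphi_t(x)=\langle Tu,x\rangle-\frac{\|x\|^2+2\langle x,e\rangle}{2t}.$$
Let $x=h(u)-y$ with $y\in K$, and let $z=g(u)-tTu$. Then $tTu-e-r_t=P_Kz-z$ and $r_t-x=y-P_Kz$. Expanding and using Lemma 1(i), we get
$$\varphi_t(r_t)-\varphi_t(x)=\frac{\|r_t-x\|^2}{2t}+\frac{\langle P_Kz-z,\,y-P_Kz\rangle}{t}\ge\frac{\|r_t-x\|^2}{2t}. \tag{7}$$
This uses no property of $g$, so it also holds with $h$ in place of $g$. The last two theorems need none of (A), (B), (C).

**Theorem 3.** *Let $g$ be onto, $\rho>0$ and $h(u)\in K$. Then*
$$M_\rho(u)\ge\frac{\|r(u,\rho)\|^2}{2\rho},\qquad\widehat M_\rho(u)\ge\frac{\|R(u,\rho)\|^2}{2\rho}.$$
*Moreover, $M_\rho(u)=0$ exactly when $u$ solves (2), and $\widehat M_\rho$ is a merit function for EGVI on $\{u:h(u)\in K\}$.*

*Proof.* Since $M_\rho(u)=\varphi_\rho(r_\rho)$, the first inequality is (7) with $x=0$. Together with $\varphi_\rho(0)=0$, it shows that $M_\rho(u)=0$ if and only if $r_\rho=0$. The same reasoning applies with $h$ in place of $g$. Now use (4). □

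**Theorem 4.** *Let $g$ be onto and $\rho>\mu>0$. For every $u\in H$,*
$$(\rho-\mu)\|r_\mu\|^2\le2\rho\mu D_{\rho,\mu}(u)\le(\rho-\mu)\big(\|r_\rho\|^2+2\langle r_\rho-r_\mu,e\rangle\big), \tag{8}$$
$$(\rho-\mu)\|R(u,\mu)\|^2\le2\rho\mu\widehat D_{\rho,\mu}(u)\le(\rho-\mu)\|R(u,\rho)\|^2. \tag{9}$$
*In particular, $\widehat D_{\rho,\mu}$ is a merit function for EGVI on $H$.*

*Proof.* Put $k=(\rho-\mu)/(2\rho\mu)$. The definition of $D_{\rho,\mu}$ and the identity $\varphi_\rho(x)-\varphi_\mu(x)=k(\|x\|^2+2\langle x,e\rangle)$ give
$$\begin{aligned}
D_{\rho,\mu}(u)&=\big[\varphi_\rho(r_\rho)-\varphi_\rho(r_\mu)\big]+k\|r_\mu\|^2\\
&=-\big[\varphi_\mu(r_\mu)-\varphi_\mu(r_\rho)\big]+k\big(\|r_\rho\|^2+2\langle r_\rho-r_\mu,e\rangle\big).
\end{aligned}$$
Since $r_\rho,r_\mu\in h(u)-K$, both square brackets are nonnegative by (7). This proves (8). Replacing $g$ with $h$ gives (9), and (4) gives the last assertion. □

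Thus, whenever EGVI is solvable, its solutions are the global minimizers of $\widehat M_\rho$ subject to $h(u)\in K$. They are also the unconstrained global minimizers of $\widehat D_{\rho,\mu}$.

We close by showing that the corrections are necessary.

**Example 1.** Let $H=K=\mathbb R$, $Tu=h(u)=u$ and $g(u)=u+1$. Then (A), (B) and (C) hold with all constants equal to $1$, and all standing assumptions of [12] are satisfied. The only solution of (1) is $\bar u=0$. However, for every $\rho>0$,
$$r(u,\rho)=\rho u-1,\qquad M_\rho(u)=\frac{(\rho u-1)^2}{2\rho},$$
so the only solution of (2) is $1/\rho$.

- Theorem 4 of [12] claims $c_1|r(u,\rho)|\le|u-\bar u|\le c_2|r(u,\rho)|$ with $c_1,c_2>0$. The left inequality fails at $u=0$, and the right one fails at $u=1/\rho$.
- Theorem 5 of [12] claims that $M_\rho$ vanishes exactly at the solutions of (1). Here $M_\rho(0)>0$ and $M_\rho(1/\rho)=0$.
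- Theorem 6 of [12] claims (8) without the term $2\langle r_\rho-r_\mu,e\rangle$. This would force $|r_\mu|\le|r_\rho|$, whereas at $u=1/\rho$ we have $r_\rho=0$ and $r_\mu\ne0$. It also claims that $D_{\rho,\mu}$ vanishes at solutions, whereas (8) gives $D_{\rho,\mu}(0)>0$.
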